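# Entropies Do Not Determine the Cost of Masking Diffusion: Exact Twins and Maximal Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dmitriev, Huang and Wei showed that a modified $\tau$-leaping sampler for masking diffusion reaches Kullback–Leibler (KL) error $\varepsilon$ in $\widetilde O(\mathcal D/\varepsilon)$ steps, where $\mathcal D$ is the effective total correlation of the target. This bound and its later refinements are computed from the entropies of subsets of coordinates. We determine how far any such bound can be from the truth. Over five symbols, we construct two $d$-dimensional targets whose subset entropies all agree exactly. The sampler generates the first in **one step** with error $o(1)$, and it needs $\Omega(d/\varepsilon)$ steps for the second under every schedule. An exponential gap also survives score error. A family of Pólya urn targets, again with common entropies, realizes every order of step complexity between $\log^3 d/\varepsilon$ and $d/\varepsilon$, and its upper bounds need only the standard score entropy assumption. On the easiest member of this family, the schedule minimizing the exact path KL fails for up to order $\sqrt{d/\log d}$ steps, whereas $O(\log^3 d)$ constant steps succeed.

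## 1 Introduction

A masking diffusion model starts from a sequence of mask symbols and fills in many positions per network call (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024). Positions filled in the same call are drawn independently. The number of calls needed for an accurate sample therefore depends on how the target ties its coordinates together.

Dmitriev, Huang and Wei (2026) quantify this dependence through the *effective total correlation* $\mathcal D$. Their Algorithm 1 needs $\widetilde O(\mathcal D/\varepsilon)$ steps and no prior knowledge of the target. For uniform diffusion, they also prove a path-measure lower bound that holds for each target in a large class. They give no counterpart for masking, which leaves the following question.

> *Is the effective total correlation, or some refinement of it, the actual cost of the sampler on a given target?*

### 1.1 Path error and output error

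Information-theoretic guarantees for parallel unmasking were obtained by Li and Cai (2025), Chen et al. (2025), Lavenant and Zanella (2025), and Zhao and Cai (2026). Wainwright (2026) refines $\mathcal D$ into a density along the unmasking path and derives certified schedules. Secchi and Zanella (2026) give an exact formula for the path KL, also called the factorization error, and characterize its minimizing schedules. All these quantities are functions of the subset entropies of the target. In the worst case, lower bounds follow from tied coordinates being unmasked together (Liang et al., 2026), and we use this collision argument for our hard targets.

The output error can be smaller than the path error, because the output does not record the unmasking order. Wu (2026) separates the round complexities under these two criteria. Li, Jin and Wei (2026) construct targets on which deterministic schedules have linear error, while a mixture of schedules designed for the target has exponentially small error. Wen et al. (2026) observe that the joint entropy alone does not determine serial depth.

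Our question keeps the standard random-order sampler fixed and gives the analyst all $2^d$ subset entropies. To our knowledge, it has not been answered.

> *Can any formula in the subset entropies predict the number of steps, or select a good schedule?*

### 1.2 Our contributions

- **One set of entropies, every rate.** We construct targets $q^{(0)},\dots,q^{(d/2)}$ with identical subset entropies and $\mathcal D=\Theta(d)$. The target $q^{(r)}$ needs $\Theta(r/\varepsilon)$ steps when $r\ge\log^3d$, and $q^{(0)}$ needs only $O(\log^3d/\varepsilon)$. The upper bounds allow estimated scores (Theorem 1, Corollary 1).

- **Minimizing the path error can be exponentially wasteful.** On $q^{(0)}$, every schedule with nearly minimal path KL has total variation error at least $0.9$ for up to order $\sqrt{d/\log d}$ steps (Theorem 2).

- **The largest possible gap.** Two targets with identical subset entropies have step complexities $1$ and $\Theta(d/\varepsilon)$. Every entropic upper bound, and every entropic lower bound, is therefore off by a factor $\Omega(d)$ on some target (Theorem 3).

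| Target | $\mathcal D$ | Best possible entropic upper bound | Steps actually needed |
|---|---|---|---|
| $q^{(r)}$, $r\ge\log^3d$ | $\Theta(d)$ | $\Theta(d/\varepsilon)$ | $\Theta(r/\varepsilon)$ |
| $q^{(0)}$ | $\Theta(d)$ | $\Theta(d/\varepsilon)$ | $O(\log^3d/\varepsilon)$ |
| $q_{\rm easy}$ | $\Theta(d)$ | $\Theta(d/\varepsilon)$ | $1$ |
| $q_{\rm hard}$ | $\Theta(d)$ | $\Theta(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ |

*Table 1. Step complexities for fixed $\varepsilon\le1/10$ and large $d$. The first two rows share all subset entropies, as do the last two.*

### 1.3 Notation

We write $\mathcal H$, $\mathrm I$, $\mathsf{KL}$ and $\mathsf{TV}$ for entropy, mutual information, KL divergence and total variation. Logarithms are natural and implicit constants are universal. The alphabet is $\mathbb Z_5$, and $d$ is even and sufficiently large. A *state* $y$ is a partially masked sequence, and $q(y)$ is the probability of its unmasked entries under $q$. The total mass of a nonnegative measure $w$ is $|w|$.

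## 2 Preliminaries of masking diffusion

### 2.1 The sampling algorithm

Throughout, "the sampler" is Algorithm 1 of Dmitriev et al. (2026). A schedule is a grid $0=t_0<\dots<t_N=T$. Put
$$h_k=t_k-t_{k-1},\qquad \alpha_k=e^{-(T-t_k)},\qquad \Delta_0=\alpha_0,\qquad \Delta_k=\alpha_k-\alpha_{k-1}.$$

Round $0$ is the initialization $p_0$. Each coordinate independently receives a uniform symbol with probability $\alpha_0$ and is masked otherwise.

In round $k\ge1$, each masked coordinate receives score estimates $\widehat s(v)$, $v\in\mathbb Z_5$, computed from the current state. Independently of the other coordinates, it stays masked with probability $\exp(-\Lambda_k\sum_v\widehat s(v))$, where
$$\Lambda_k=\frac{1-\alpha_{k-1}}{\alpha_{k-1}}\log\frac{1-\alpha_{k-1}}{1-\alpha_k},\qquad \Lambda_N=\infty .$$
Otherwise it takes a value with probabilities proportional to $\widehat s$.

The exact score of coordinate $i$ in state $y$ is $s(v)=\frac{\alpha_{k-1}}{1-\alpha_{k-1}}q(X^i=v\mid y)$. With exact scores, the coordinates are unmasked in independent rounds $\sigma_i$ with $\Pr(\sigma_i=k)=\Delta_k$. All our targets have uniform one-coordinate marginals, so round $0$ is itself an exact-score step from the fully masked state. On the support of $q$, the output law is then
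$$p(x)=\mathbb E_\sigma\,p_\sigma(x),\qquad p_\sigma(x)=\prod_i q\big(x^i\mid x^j:\sigma_j<\sigma_i\big).\tag{1}$$
The sampler may act arbitrarily on states with $q(y)=0$.

Let $N_\varepsilon(q)$ be the least $N\ge1$ for which some schedule, with exact scores, achieves $\mathsf{KL}(q\|p)\le\varepsilon$.

### 2.2 Score estimation

Let $\bar q_k$ be the law of a sample from $q$ in which each coordinate is masked independently with probability $1-\alpha_k$. We use the score entropy assumption of Dmitriev et al. (2026).

**Assumption 1.** The scores used in rounds $1,\dots,N$ satisfy
$$\sum_{k=1}^Nh_k\,\mathbb E_{y\sim\bar q_{k-1}}\sum_{i\text{ masked}}\sum_v\Big(\widehat s(v)-s(v)+s(v)\log\frac{s(v)}{\widehat s(v)}\Big)\le\varepsilon_{\rm score}.$$

### 2.3 Entropic quantities

Call a quantity *entropic* if it depends on the target only through $(\mathcal H(X^A))_{A\subseteq[d]}$. Call two targets *twins* if these entropies all agree.

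The effective total correlation is entropic:
$$\mathcal D=\int_0^\infty\min(1,t)\,\mathcal I(t)\,\mathrm dt,\qquad \mathcal I(t)=e^{-2t}\sum_{i\ne j}\mathbb E_R\,\mathrm I(X^i;X^j\mid X^R).$$
Here $R$ contains each coordinate other than $i,j$ independently with probability $e^{-t}$. One has $\mathcal D\le d\log5$. The exact path KL is also entropic:
$$\mathcal E=\mathbb E_\sigma\mathsf{KL}(q\|p_\sigma)=\mathbb E_\sigma\sum_i\mathcal H\big(X^i\mid X^j:\sigma_j<\sigma_i\big)-\mathcal H(X).\tag{2}$$
By convexity, $\mathsf{KL}(q\|p)\le\mathcal E$. Equal increments $\Delta_k$ give $\mathsf{KL}(q\|p)\le d\log5/(N+1)$ (Secchi and Zanella, 2026, Proposition 2). Hence $N_\varepsilon(q)=O(d/\varepsilon)$ for every target.

## 3 Main results

This section states the results and sketches their proofs. Full proofs are in the appendix.

### 3.1 A construction of twins

Let $(Z,L)$ have full support on $\mathbb Z_5^{d-2n}\times\{0,1\}^n$, with every one-coordinate marginal uniform. The vector $Z$ may be empty. We encode each *label* $L_j$ in a pair of coordinates $(U_j,V_j)$. Given $(Z,L)$, the pairs are independent, $U_j$ is uniform, and $V_j-U_j$ is independently uniform on the following set.

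| | $L_j=0$ | $L_j=1$ |
|---|---|---|
| soft pair | $\{0\}$ | $\{1,2,3,4\}$ |
| hard pair | $\{1,4\}$ | $\{2,3\}$ |

Let $q^{(r)}$ be the law of $X=(Z,U_1,V_1,\dots,U_n,V_n)$ when the first $r$ pairs are hard and the others are soft.

The two laws of $V_j-U_j$ are $(\frac12,\frac18,\frac18,\frac18,\frac18)$ and $(0,\frac14,\frac14,\frac14,\frac14)$. These are the equal-entropy vectors of Meshalkin (1959). The equality extends to all subsets, however the labels depend on one another.

**Proposition 1.** *The targets $q^{(0)},\dots,q^{(n)}$ are twins, and $\mathcal D\gtrsim n$. With exact scores and any $N$-step schedule,*
$$\mathsf{KL}(q^{(r)}\|p)\ge\frac{r}{5(N+1)},\qquad \mathsf{TV}(q^{(r)},p)\ge1-e^{-r/(5(N+1))}.$$

The main work is to choose $(Z,L)$ so that the all-soft target is easy.

### 3.2 Pólya urn targets

#### 3.2.1 A sharp convergence characterization

In Section 3.2, $Z$ is empty, $n=d/2$, and the labels follow a Pólya urn:
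$$a=\lceil1500\log d\rceil,\qquad\theta\sim\mathrm{Beta}(a,a),\qquad L_j\mid\theta\overset{\rm iid}{\sim}\mathrm{Bern}(\theta).$$
We do not optimize constants.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $0\le r\le n$, $T\ge10\log d$ and $N\le d^2$, and suppose that*
$$\Gamma:=\sum_{k=1}^N\big(r\Delta_k^2+h_k^2\log d\big)\le c_0 .$$
*Under Assumption 1, the output law $\widehat p$ of the sampler satisfies*
$$\mathsf{KL}(q^{(r)}\|\widehat p)\lesssim\varepsilon_{\rm score}+\Gamma .$$

For $r=0$, constant steps and $T=10\log d$, the discretization error is $O(\log^3d/N)$. On the same target, the path KL is at least $d/(10(N+1))$ for every schedule, because it equals the path KL of the twin $q^{(n)}$.

*Proof sketch.* Say that a pair *collides* if its two coordinates are unmasked in the same round. A colliding pair is uniform on $\mathbb Z_5^2$, which is exactly the law of a soft pair with label $\mathrm{Bern}(4/5)$. Once the order is forgotten, collisions among soft pairs only shift the frequency of the labels. A step of size $h$ shifts it by $O(h^2)$, and the target spreads this frequency over a much wider range. We prove that one step started from $\bar q_{k-1}$ dominates $(1-O(r\Delta_k^2+h_k^2\log d))\,\bar q_k$ pointwise, outside a negligible set. A general lemma then adds up these errors together with the score error. See Appendix B.2.

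**Corollary 1.** *For $d^{-1/2}\le\varepsilon\le1/10$ and $0\le r\le d/2$,*
$$\frac r{5\varepsilon}-1\le N_\varepsilon(q^{(r)})\lesssim\frac{r+\log^3d}{\varepsilon}.$$

**Remark 1 (Full support).** An exponential gap remains without forbidden configurations. Appendix B.5 gives a fully supported twin of $q^{(0)}$ that needs $\Omega(\sqrt d)$ steps.

#### 3.2.2 A lower bound for path-optimal schedules

A loose bound could still be a good objective for choosing the schedule. The next result shows that minimizing the path KL can fail at this task too.

**Theorem 2.** *There is a universal $c_1>0$ with the following property. Take the target $q^{(0)}$, exact scores, and $1\le N\le c_1\sqrt{d/\log d}$. If the path KL of a schedule is within $\log d$ of its infimum over all $N$-step schedules and horizons, then*
$$\mathsf{TV}(q^{(0)},p)\ge0.9 .$$

Thus, for $\log^3d\ll N\le c_1\sqrt{d/\log d}$, constant steps have vanishing error while the path-optimal schedule fails. The tolerance must be additive: the schedule used for Corollary 1 succeeds, and it is a refinement of a grid that is uniform in $\alpha$.

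*Proof sketch.* The path KL charges essentially the same amount for every collision, so its minimizer has nearly equal increments $\Delta_k$. The first round then completes about $n/N^2$ pairs, all by collision. These pairs pin the urn near frequency $4/5$, and later rounds reinforce that frequency. See Appendix B.4.

### 3.3 One step versus linearly many

**Theorem 3.** *There are twins $q_{\rm easy},q_{\rm hard}$ on $\mathbb Z_5^d$, with uniform one-coordinate marginals and $\mathcal D=\Theta(d)$, for which the sampler with exact scores behaves as follows.*

1. *With $N=1$ and $T=\log2$, one has $\mathsf{KL}(q_{\rm easy}\|p)\lesssim d^{-1/4}$.*
2. *For every $N$ and every schedule, $\mathsf{KL}(q_{\rm hard}\|p)\gtrsim d/N$.*

For fixed $\varepsilon$, these twins lie at the two ends of the possible range $1\le N_\varepsilon\lesssim d/\varepsilon$. An entropic upper bound must be $\Omega(d/\varepsilon)$ on both, and an entropic lower bound must be at most $1$ on both. In particular, no function of $\mathcal D$ that tends to infinity is a lower bound on the number of steps for all targets.

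*Proof sketch.* The easy target has a main component and an exponentially light *steering* component. The initial state is far more likely under the steering component, so that component determines the exact scores. We define the main component to be the typical output produced from those scores.

For this to be consistent, the output must differ from uniform, on a random half of the coordinates, much more than the steering component does. We achieve this with a weighted random list of product patterns. Sampling the coordinates of a pattern independently creates an excess of equal neighbors, which the list itself does not have on average. See Appendix C.

## 4 Discussion

The rate $\widetilde O(\mathcal D/\varepsilon)$ is attained, up to logarithms, by our hard targets. On their twins it can be improved to a polylogarithmic rate, or to a single step. No entropic refinement can detect this improvement, including the exact path KL. Lemma 1 offers one non-entropic alternative, which compares the laws of states after single steps and needs only Assumption 1.

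Our results concern the random-order sampler. A sampler that knows the pairing can avoid collisions. Theorem 3 also relies on exact scores at atypical states, which Assumption 1 does not protect, whereas Theorem 1 has no such limitation. It remains open whether a bounded number of steps can suffice under Assumption 1 when $\mathcal D=\Theta(d)$. It would also be useful to know which other hierarchical models absorb discretization error into their latent parameters.

## A Technical preparations

### A.1 From single steps to the output

Let $K_k$ and $\widehat K_k$ be the kernels of round $k$ with exact and estimated scores. By convention, $\bar q_{-1}K_0=p_0$.

**Lemma 1.** *Let $q$ have uniform one-coordinate marginals and smallest positive mass $q_{\min}$. Suppose that Assumption 1 holds and $\max_k h_k\le1$. For $0\le k\le N$, suppose that $\kappa_k\ge0$ and*
$$\bar q_{k-1}K_k\ge(1-\kappa_k)\,\bar q_k\quad\text{on a set }\mathcal G_k\subseteq\operatorname{supp}\bar q_k .$$
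*If $\kappa:=\sum_k\kappa_k\le1/4$ and $\sum_k\bar q_k(\mathcal G_k^c)\le\delta^2$ with $0<\delta\le1/4$, then*
$$\mathsf{KL}(q\|\widehat p)\lesssim\varepsilon_{\rm score}+\kappa+\delta d\big(N+\log(1/q_{\min})\big).$$

*Proof.* The function $g(z)=e^{-z}-1+z$ is convex, with $g(0)=0$ and $g(\pm1)\ge1/e$. Hence $|z|\le1+e\,g(z)$. For probability measures $P,\widehat P$ and a measure $0\le w\le P$, this gives
$$\sum w\,\big|\log(P/\widehat P)\big|\le|w|+e\,\mathsf{KL}(P\|\widehat P).\tag{3}$$

**Step 1: Score error.** The update of a masked coordinate is a function of the following experiment. Run exponential clocks with rates $\widehat s(v)$ until one rings or time $\Lambda_k$ is reached. The KL divergence between the experiments with rates $s$ and $\widehat s$ equals $\sum_v(\widehat s-s+s\log(s/\widehat s))$ times the expected duration under $s$. With $s_+=\sum_v s(v)$, that duration is
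$$\frac{1-e^{-\Lambda_ks_+}}{s_+}=\frac{\Delta_k}{\alpha_{k-1}}=e^{h_k}-1\le2h_k.$$
Both kernels are products over coordinates, so
$$\Xi:=\sum_{k=1}^N\mathbb E_{y\sim\bar q_{k-1}}\mathsf{KL}\big(K_k(y,\cdot)\|\widehat K_k(y,\cdot)\big)\le2\varepsilon_{\rm score}.$$

**Step 2: A hybrid sampler.** Set $\phi_k=(1-\kappa_k)\bar q_k/(\bar q_{k-1}K_k)\le1$ on $\mathcal G_k$, and $\phi_k=0$ elsewhere. Start a chain from $p_0$ and call it *active*. After round $k$, an active chain in state $y$ stays active with probability $\phi_k(y)$, and otherwise becomes inactive forever. It uses exact scores while active and estimated scores afterwards. Let $\widetilde p$ be its output law.

Let $R_k(y)$ be the probability of being in state $y$ and still active after round $k$. Put $\Pi_k=\prod_{l\le k}(1-\kappa_l)$ and $\omega_k=\Pi_k\bar q_k-R_k$. Then
$$\omega_k=\Pi_k\bar q_k\mathbf 1_{\mathcal G_k^c}+(\omega_{k-1}K_k)\,\phi_k,\qquad\omega_{-1}=0.$$
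By induction, $\omega_k\ge0$ and $|\omega_N|\le\delta^2$. In particular, $R_k\le\bar q_k$ and $\widetilde p\ge(1-\kappa)q-\omega_N$.

Attach the same activity flags to the sampler that always uses estimated scores. The two flagged chains have different transitions only at active states. The chain rule and data processing, together with $R_k\le\bar q_k$, give $\mathsf{KL}(\widetilde p\|\widehat p)\le\Xi$.

**Step 3: Typical outputs.** Let $\mathcal N=\{\omega_N>\delta q\}$, so that $q(\mathcal N)\le\delta$. Put $\lambda=1-\kappa-\delta\ge1/2$ and $w=\widetilde p-\lambda q\mathbf 1_{\mathcal N^c}$. Then $0\le w\le\widetilde p$ and $|w|\le\kappa+2\delta$. By (3),
$$\sum_{\mathcal N^c}q\log\frac q{\widehat p}\le\log\frac1\lambda+\frac1\lambda\Big(\mathsf{KL}(\widetilde p\|\widehat p)-\sum w\log\frac{\widetilde p}{\widehat p}\Big)\lesssim\kappa+\delta+\Xi .$$

**Step 4: Exceptional outputs.** Identify a trajectory with $(x,\sigma)$. Let $P$ and $\widehat P$ be its laws under exact and estimated scores, and let $Q(x,\sigma)=q(x)\prod_i\Delta_{\sigma_i}$. The log-sum inequality gives
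$$\sum_{\mathcal N}q\log\frac q{\widehat p}\le\mathbb E_Q\Big[\mathbf 1_{\mathcal N}\log\frac QP\Big]+\mathbb E_Q\Big[\mathbf 1_{\mathcal N}\log\frac P{\widehat P}\Big].$$
Each factor in (1) is at least $q_{\min}$, so the first term is at most $\delta d\log(1/q_{\min})$.

The logarithm in the second term is a sum of $Nd$ one-coordinate log-ratios. Under $Q$, the state before round $k$ has law $\bar q_{k-1}$, and each single coordinate then moves according to its marginal under $K_k$. Applying (3) to each summand bounds the second term by $Nd\delta+e\,\Xi$. ∎

### A.2 Two elementary estimates

Let $(j_0,b,c)$ be multinomial with cell probabilities $(p_1,p_2,p_3)$. Shifting the indices in its mass function gives
$$\mathbb E\frac b{j_0+1}\le\frac{p_2}{p_1},\qquad\mathbb E\frac{b(b-1)}{(j_0+1)(j_0+2)}\le\Big(\frac{p_2}{p_1}\Big)^2.\tag{4}$$

In the urn, after $j$ labels of which $z$ equal one, the posterior mean of $\theta$ is $\widehat\theta=(z+a)/(j+2a)$. Since $\theta$ is the median of $2a-1$ uniform variables, Hoeffding's inequality gives $\Pr(|\theta-\frac12|>\frac1{12})\le2e^{-a/72}$. By the inequalities of Markov and Jensen, for every $j$,
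$$\Pr\big(\widehat\theta\notin[\tfrac13,\tfrac23]\big)\le12\,\mathbb E\big(|\theta-\tfrac12|-\tfrac1{12}\big)_+\le12e^{-a/72}\le12d^{-20}.\tag{5}$$

## B Proofs of results in Sections 3.1 and 3.2

### B.1 Proof of Proposition 1

Let $A$ meet $t$ of the pairs, and let $J$ index the pairs contained in $A$. A coordinate whose partner is unobserved is uniform and independent of all other observed coordinates. A complete pair consists of an independent uniform coordinate and a difference that determines its label. Given the label, this difference has average entropy $\frac12\log1+\frac12\log4$ if the pair is soft, and $\log2$ if it is hard. Therefore
$$\mathcal H(X^A)=\mathcal H(Z^A,L_J)+t\log5+|J|\log2,$$
which does not depend on $r$.

For any set $R$ disjoint from pair $j$,
$$\mathrm I(U_j;V_j\mid X^R)=\log5-\mathcal H(V_j-U_j\mid X^R)\ge\log(5/4).$$
Thus $\mathcal I(t)\ge2ne^{-2t}\log(5/4)$, and $\mathcal D\gtrsim n$.

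A state has probability zero exactly when some complete hard pair has equal entries. From a state of positive probability, a hard pair completed without collision never has equal entries. A colliding hard pair receives two independent uniform symbols, which are equal with probability $1/5$. Pairs collide independently, each with probability
$$\chi=\sum_{k=0}^N\Delta_k^2\ge\frac1{N+1}.$$
Unmasked entries never change, so $p(\operatorname{supp}q^{(r)})=(1-\chi/5)^r$. The two bounds follow from $\mathsf{KL}(q\|p)\ge-\log p(\operatorname{supp}q)$ and $\mathsf{TV}(q,p)\ge1-p(\operatorname{supp}q)$. ∎

### B.2 Proof of Theorem 1

Write $q=q^{(r)}$. For $k\ge1$, let $\mathcal G_k$ consist of the states in $\operatorname{supp}\bar q_k$ that satisfy two conditions:

- the labels of the complete pairs give $\widehat\theta\in[\frac13,\frac23]$;
- the number $f$ of complete hard pairs is at most $2r\alpha_k^2+a$.

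**Lemma 2.** *If $h_k\le1$, then on $\mathcal G_k$,*
$$\bar q_{k-1}K_k\ge\big(1-40ah_k^2-24r\Delta_k^2\big)\,\bar q_k .$$

*Proof.* Fix $y\in\mathcal G_k$, with unmasked set $A$ and $j$ complete pairs. Obtain $A'$ by keeping each element of $A$ independently with probability $\varrho=\alpha_{k-1}/\alpha_k=e^{-h_k}$. Summing over the previous state gives
$$\frac{(\bar q_{k-1}K_k)(y)}{\bar q_k(y)}=\mathbb E\,W,\qquad W=\frac{q(y^{A'})\prod_{i\in A\setminus A'}q(y^i\mid y^{A'})}{q(y^A)}.$$
If $j=0$, then $W=1$. Assume from now on that $j\ge1$.

Let $j_0,b,c$ count the complete pairs that have two, one and zero coordinates in $A'$. These counts are multinomial with probabilities $(\varrho^2,2\varrho(1-\varrho),(1-\varrho)^2)$. Condition on them. The three groups can then be taken as consecutive segments of a uniformly random ordering of the $j$ pairs. Write $L_1,\dots,L_j$ for the labels in this order, and set
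$$P_i(l)=\frac{\#\{i'\le i:L_{i'}=l\}+a}{i+2a},\qquad u(0)=\tfrac15,\quad u(1)=\tfrac45 .$$

The labels have urn probability $\prod_{i<j}P_i(L_{i+1})$. A uniform pair is a soft pair whose label has law $u$. So if the last $c$ pairs are soft, every factor of $W$ other than the label probabilities cancels. Hence $W\ge W_1W_2$, where
$$W_1=\prod_{i=j_0}^{j_0+b-1}\frac{P_{j_0}(L_{i+1})}{P_i(L_{i+1})},\qquad W_2=\prod_{i=j-c}^{j-1}\frac{u(L_{i+1})\,\mathbf 1\{\text{pair }i+1\text{ is soft}\}}{P_i(L_{i+1})}.$$

**Step 1: Pairs completed without collision.** Condition also on the last $c$ pairs, which determine $W_2$. Put $j'=j_0+b$, and define $\psi(i)=\mathbb E\log P_i(L_{j'})$ for $i<j'$. By exchangeability,
$$\mathbb E\log W_1=\sum_{i=j_0}^{j'-1}\big(\psi(j_0)-\psi(i)\big).$$

For $i+1<j'$, let $R$ count the labels among the first $i+1$ that equal $L_{j'}$. Given $R$, the event $L_{i+1}=L_{j'}$ has probability $R/(i+1)$. Since $R/(R+a-1)$ increases in $R$, and $R\le i+1$,
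$$\begin{aligned}\psi(i+1)-\psi(i)&=\mathbb E\Big[\frac R{i+1}\log\frac{R+a}{R+a-1}\Big]-\log\frac{i+2a+1}{i+2a}\\&\le\frac1{i+a}-\frac1{i+2a+1}\le\frac{a+1}{(i+a)^2}.\end{aligned}$$
Using $W_1\ge1+\log W_1$ and $a\ge2$, we obtain
$$\mathbb E[W_1\mid j_0,b,c,\text{ last }c\text{ pairs}]\ge1-\binom b2\frac{a+1}{(j_0+1)(j_0+2)}.\tag{6}$$

**Step 2: Collisions.** Suppose that $c\ge1$ and $12c(f+a)<j$. Then $a,f<j/12$ and $c<j/24$. Because $\widehat\theta\in[\frac13,\frac23]$, each label occurs at least $(j-a)/3$ times. After any $c$ pairs are removed, each label still occurs at least $j/4$ times.

Reveal the ordering from the end. Before position $i+1>j-c$ is revealed, let $R_l\ge j/4$ count the remaining pairs with label $l$. At least $R_l-f\ge0$ of these are soft. The conditional mean of the next factor of $W_2$ is therefore at least
$$\sum_lu(l)\,\frac{R_l-f}{i+1}\cdot\frac{i+2a}{R_l-1+a}\ge\min_l\frac{R_l-f}{R_l+a}\ge1-\frac{4(f+a)}j .$$
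It follows that $\mathbb E[W_2\mid j_0,b,c]\ge1-4c(f+a)/j$.

**Step 3: Averaging over the counts.** Combining Step 2 with (6) gives
$$\mathbb E[W\mid j_0,b,c]\ge1-\binom b2\frac{a+1}{(j_0+1)(j_0+2)}-\frac{12c(f+a)}j .$$
This also holds in the cases excluded from Step 2. If $c=0$, then $W_2=1$. If $12c(f+a)\ge j$, the right side is nonpositive.

Now use (4), $\mathbb Ec=j(\Delta_k/\alpha_k)^2$ and $f\le2r\alpha_k^2+a$:
$$1-\mathbb EW\le2(a+1)(e^{h_k}-1)^2+24\,(r\alpha_k^2+a)\,\frac{\Delta_k^2}{\alpha_k^2}\le40ah_k^2+24r\Delta_k^2 .$$
The last step uses $e^{h_k}-1\le2h_k$ and $\Delta_k/\alpha_k\le h_k$. ∎

To finish the proof of Theorem 1, let $\mathcal G_0$ be the set of states with no complete pair. On this set $p_0=\bar q_0$, so we may take $\kappa_0=0$. Also $\bar q_0(\mathcal G_0^c)\le ne^{-2T}\le d^{-19}$.

For $k\ge1$, the count $f$ has law $\mathrm{Bin}(r,\alpha_k^2)$ under $\bar q_k$. Thus $\mathbb Ee^f\le e^{2r\alpha_k^2}$, and $\Pr(f>2r\alpha_k^2+a)\le e^{-a}$. Together with (5) and $N\le d^2$, this gives $\sum_k\bar q_k(\mathcal G_k^c)\le d^{-16}$. Moreover,
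$$q_{\min}\ge20^{-n}3^{-n}\Pr\big(\theta\in[\tfrac13,\tfrac23]\big)=e^{-O(d)}.$$

For small $c_0$, we have $h_k\le1$, and the errors in Lemma 2 sum to $O(\Gamma)\le1/4$. Lemma 1 with $\delta=d^{-8}$ yields
$$\mathsf{KL}(q\|\widehat p)\lesssim\varepsilon_{\rm score}+\Gamma+d^{-5}.$$
The last term is absorbed because $\Gamma\ge T^2/N\ge d^{-2}$. ∎

### B.3 Proof of Corollary 1

The lower bound is Proposition 1. For the upper bound, take $T=10\log d$ and $M$ equal steps in $t$. Then add the grid points at which $\alpha$ is a multiple of $1/M$. The resulting schedule has at most $2M$ steps, with $h_k\le T/M$ and $\Delta_k\le1/M$. Therefore
$$\Gamma\le\frac{r+T^2\log d}{M}.$$
Choose $M$ to be a large constant times $(r+\log^3d)/\varepsilon$. Then $2M\le d^2$, and Theorem 1 applies. ∎

### B.4 Proof of Theorem 2

Let $j_k$ be the number of pairs complete after round $k$. Let $b_k$ be the number completed in round $k$ without collision.

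**Step 1: Near-minimizers have a large first round.** Put $H_j=\mathcal H(L_{j+1}\mid L_1,\dots,L_j)$ and $H_\infty=\mathcal H(L_1\mid\theta)\le\log2$. Bounding KL by $\chi^2$ and using the variance of the Beta posterior gives
$$0\le H_j-H_\infty=\mathbb E\,\mathsf{KL}\big(\mathrm{Bern}(\theta)\|\mathrm{Bern}(\widehat\theta)\big)\le\mathbb E\frac{(\theta-\widehat\theta)^2}{\widehat\theta(1-\widehat\theta)}=\frac1{j+2a+1}.$$

In the sum in (2), a colliding pair contributes $\log25$. Any other pair completed in round $k$ contributes $\log10+H_{j_{k-1}}$. Also $\mathcal H(X)=n\log10+\mathcal H(L)$. With $\gamma=\log(5/2)-H_\infty\ge\log(5/4)$, it follows that
$$\mathcal E=\gamma n\sum_{k=0}^N\Delta_k^2+\big(nH_\infty-\mathcal H(L)\big)+\mathcal R .$$
The middle term does not depend on the schedule. By (4), the remainder satisfies
$$0\le\mathcal R\le\sum_{k\ge1}\mathbb E\frac{b_k}{j_{k-1}+1}\le\sum_{k\ge1}\frac{2\Delta_k}{\alpha_{k-1}}.$$

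Equal increments give $\mathcal R\le2(1+\log N)$. Any schedule within $\log d$ of the infimum therefore satisfies
$$\gamma n\sum_{k=0}^N\Big(\Delta_k-\frac1{N+1}\Big)^2\le2(1+\log N)+\log d .$$
For small $c_1$, this forces $\alpha_0\ge1/(4N)$, and hence $n\alpha_0^2\ge\log d/(32c_1^2)$.

**Step 2: The first round pins the urn.** Run the sampler, conditioning on $\sigma$. Let $M_k=j_k+2a$, and let $Y_k=\widehat\theta-4/5$ after round $k$. Every pair completed in round $0$ collides, so
$$\mathbb EY_0^2\le\Big(\frac{3a}{5M_0}\Big)^2+\frac1{4M_0}.$$

In round $k\ge1$, the new labels are conditionally independent. Of these, $b_k$ have mean $4/5+Y_{k-1}$ and the rest have mean $4/5$. So $Y_k$ has conditional mean $Y_{k-1}(M_{k-1}+b_k)/M_k$, whose absolute value is at most $|Y_{k-1}|$. Its conditional variance is at most
$$\frac{M_k-M_{k-1}}{4M_k^2}\le\frac14\Big(\frac1{M_{k-1}}-\frac1{M_k}\Big).$$
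Summing over $k$ gives $\mathbb E[Y_N^2\mid\sigma]\le a/M_0$. Since $j_0\sim\mathrm{Bin}(n,\alpha_0^2)$,
$$\mathbb EY_N^2\le\frac a{n\alpha_0^2}\lesssim c_1^2 .$$

For small $c_1$, the output therefore has $\widehat\theta>2/3$ with probability at least $0.95$. By (5), this event has probability $o(1)$ under the target. ∎

### B.5 Proof of Remark 1

Use the urn labels with a third type of pair. For label $0$, the difference is uniform on $\{1,4\}$. For label $1$, it takes the values $0,2,3$ with probabilities $w,\frac{1-w}2,\frac{1-w}2$. Choose $w\in(\frac13,1)$ so that this law has entropy $\log2$. The resulting target has full support, and the calculation in Appendix B.1 shows that it is a twin of $q^{(0)}$.

Let $F=\sum_j(\mathbf 1\{U_j=V_j\}-wL_j)$. Under the target, $F$ has mean zero and variance at most $n$.

Under the sampler, condition on $\sigma$ and on the previously completed pairs. A summand then has mean $(1-3w)/5$ if its pair collides, and mean zero otherwise. Since pairs collide independently,
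$$|\mathbb EF|=\frac{(3w-1)n\chi}5\gtrsim\frac nN,\qquad\operatorname{Var}F=O(n).$$
By Chebyshev's inequality, the total variation error is at least $0.9$ whenever $N$ is below a small constant times $\sqrt d$. ∎

## C Proof of Theorem 3

Set $n=\lfloor10^{-6}d\rfloor$ and $m=d/2-n$, so that $n\le10^{-5}m$. The vector $Z$ of Section 3.1 will consist of $m$ further pairs.

For a fully supported law $\mu$, let $\Phi(\mu)$ be the output of the sampler with $N=1$ and $T=\log2$. It reveals each coordinate with probability $1/2$ and gives the revealed coordinates uniform values. It then draws the others independently from their conditional marginals under $\mu$.

### C.1 The steering component

Let $E\subseteq\mathbb Z_5^{2m}$ be the event that at least $0.26m$ of the pairs have equal entries. Put $\zeta=\exp(-4m^{11/12})$. A *shift* adds the same element of $\mathbb Z_5$ to all $2m$ coordinates.

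**Lemma 3.** *There is a shift-invariant law $\mu\ge\zeta\,\mathrm{Unif}$ on $\mathbb Z_5^{2m}$ such that $\Phi(\mu)(E^c)\lesssim m^{-1/4}$.*

Random codebooks are used in diffusion lower bounds by Xun and Price (2026), and selecting an entry from an ordered random list is familiar from channel simulation (Li and El Gamal, 2018). Here we weight the list so that the Bayes posterior performs the selection.

*Proof.* **Step 1: Patterns.** A random *cell* is a law on $\mathbb Z_5^2$ chosen as follows. Pick a uniform two-element set $\{v,w\}$. With probability $1/5$, the cell is uniform on $\{(v,v),(w,w)\}$. Otherwise it is uniform on $\{(v,w),(w,v)\}$. The average cell is the uniform law.

A *pattern* $\rho$ is a product of $m$ independent cells. Let $\bar\rho$ be the average of its five shifts. Each shift has the same distribution as $\rho$.

Let $y\sim p_0$ have unmasked set $A$ meeting $t$ pairs. Then $\rho(y)\in\{0,2^{-t}\}$, and its mean over $\rho$ is $5^{-|A|}$. Define
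$$\pi=5\cdot2^t5^{-|A|},\qquad H=\log5-\tfrac34\log2 .$$
Call $y$ *regular* if it has a complete pair with distinct entries and $|\log(1/\pi)-Hm|\le m^{2/3}$. By Chebyshev's inequality, $y$ is regular with probability $1-O(m^{-1/3})$.

A cell cannot contain both a pair $(v,w)$ with $v\ne w$ and a nonzero shift of that pair. Indeed, $(v+z,w+z)=(w,v)$ forces $2z=0$. So for regular $y$, at most one shift of $\rho$ gives $y$ positive probability. It follows that $\bar\rho(y)=5^{-|A|}/\pi$ with probability $\pi$, and $\bar\rho(y)=0$ otherwise.

**Step 2: The list.** Put $\beta=m^{1/4}$ and $\ell_0=\lceil\exp(Hm-2m^{2/3})\rceil$. Draw independent patterns $\rho_\ell$ for $\ell\ge\ell_0$, and define
$$\mu=\zeta\,\mathrm{Unif}+(1-\zeta)\sum_{\ell\ge\ell_0}w_\ell\,\bar\rho_\ell,\qquad w_\ell=\frac{\ell^{-\beta}}{\sum_{i\ge\ell_0}i^{-\beta}}\ge\ell^{-\beta}\ell_0^{\beta-1}.$$

Fix a regular $y$, so that $e^{-3m^{2/3}}\le\pi\ell_0\le1$. Let $\ell_*$ be the first index with $\bar\rho_\ell(y)>0$. Its waiting time is geometric, so $\mathbb E[\pi\ell_*]\le2$.

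Given $\ell_*$, the posterior odds of all later entries against entry $\ell_*$ have mean
$$\pi\sum_{\ell>\ell_*}(\ell_*/\ell)^\beta\le\frac{\pi\ell_*}{\beta-1}.$$
The posterior odds of the uniform component against entry $\ell_*$ are
$$\frac{\zeta\pi}{(1-\zeta)w_{\ell_*}}\le2\zeta(\pi\ell_*)^\beta(\pi\ell_0)^{1-\beta}.$$
This is at most $1/m$ when $\pi\ell_*\le m$, an event of probability at least $1-2/m$. Hence the posterior mass $\tau$ outside entry $\ell_*$ satisfies $\mathbb E\tau\lesssim m^{-1/4}$.

**Step 3: The output.** Let $\rho_*$ be the shift of $\rho_{\ell_*}$ with $\rho_*(y)>0$. It is distributed as a pattern conditioned on giving $y$ positive probability. For irregular $y$, draw $\rho_*$ from this conditional law directly, and set $\tau=1$.

Form an *ideal* output by filling the masked coordinates independently from their conditional marginals under $\rho_*$. Each marginal is within total variation $\tau$ of the one under $\mu$. The ideal and actual outputs can thus be coupled to differ in $O(m^{3/4})$ coordinates in expectation.

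All patterns compatible with $y$ give it the same likelihood, and the average pattern is uniform. So $(\rho_*,y)$ can equivalently be generated by drawing an unconditioned pattern, sampling from it, and masking. The ideal output pairs are therefore independent, and there are two cases.

- A pair that meets $A$ has the law of its cell. Its entries are equal with probability $1/5$.
- A pair that misses $A$ has two independent uniform entries from $\{v,w\}$. They are equal with probability $1/2$.

The overall probability of equal entries is $\frac34\cdot\frac15+\frac14\cdot\frac12=0.275$. The inequalities of Hoeffding and Markov now give $\mathbb E\,\Phi(\mu)(E^c)\lesssim m^{-1/4}$. Fix a list that attains this bound. ∎

### C.2 The twins

Take $\mu$ from Lemma 3, and set $\nu=\Phi(\mu)(\cdot\mid E)$. Both laws are shift-invariant, so both have uniform one-coordinate marginals.

Let $g_\theta$ be the law of $n$ independent soft pairs with $\mathrm{Bern}(\theta)$ labels. In particular, $g_{4/5}$ is uniform. With $\eta=e^{-10^{-5}m}$, define
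$$q_{\rm easy}=(1-2\eta)\,\nu\otimes g_{1/2}+\eta\,\nu\otimes g_{4/5}+\eta\,\mu\otimes g_{1/5}.\tag{7}$$

Every label has mean exactly $1/2$, and $(Z,L)$ has full support. So (7) is an all-soft target in the sense of Section 3.1. Let $q_{\rm hard}$ be its all-hard twin. Proposition 1 gives $\mathcal D=\Theta(d)$ and part 2 of the theorem. It remains to prove part 1.

**Step 1: The last component determines the scores.** Let $y$ be the restriction of the initial state to $Z$. Let $Y$ count its complete pairs with equal entries. Under $p_0$, we have $Y\sim\mathrm{Bin}(m,1/20)$. If instead $y$ is obtained by masking any fixed point of $E$, then $Y$ is binomial with mean at least $0.065m$.

By Hoeffding's inequality, the test with threshold $0.0575m$ has both error probabilities at most $\xi=e^{-10^{-4}m}$. Apply Markov's inequality to the likelihood ratio on the event that $Y$ is below the threshold:
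$$\Pr_{p_0}\Big(\frac{\nu(y)}{\mathrm{Unif}(y)}>\sqrt\xi\Big)\le\xi+\frac{\xi}{\sqrt\xi}\le2\sqrt\xi .\tag{8}$$

On the other hand, $\mu(y)/\mathrm{Unif}(y)\ge\zeta$ always. On the labelled pairs, the likelihood ratio to uniform is at most $(5/2)^n$ under $g_{1/2}$ and $g_{4/5}$. It is at least $4^{-n}$ under $g_{1/5}$.

Outside the event in (8), the posterior odds of the first two components of (7) against the third are therefore at most
$$\frac{\sqrt\xi\;10^n}{\eta\,\zeta}\le\exp\big((-5+\log10+1)10^{-5}m+4m^{11/12}\big)=e^{-\Omega(d)}.$$
Coupling the at most $d$ coordinate updates gives
$$\mathsf{TV}\big(\Phi(q_{\rm easy}),\ \Phi(\mu)\otimes\Phi(g_{1/5})\big)\le e^{-\Omega(d)}.\tag{9}$$

**Step 2: The output is the first component.** Under $\Phi(g_{1/5})$, a pair collides with probability $1/2$ and then has label $\mathrm{Bern}(4/5)$. Otherwise it has label $\mathrm{Bern}(1/5)$. Hence $\Phi(g_{1/5})=g_{1/2}$.

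By Lemma 3, $\Phi(\mu)\ge(1-\kappa)\nu$ with $\kappa\lesssim d^{-1/4}$. Combining this with (7) and (9), we obtain
$$\Phi(q_{\rm easy})\ge(1-\kappa)\,q_{\rm easy}-\omega$$
for a nonnegative measure $\omega$ with $|\omega|\le\delta^2$, where $\delta=e^{-\Omega(d)}$. The set $\{\omega>\delta q_{\rm easy}\}$ has $q_{\rm easy}$-probability at most $\delta$.

Finally, $\Phi(q_{\rm easy})\ge10^{-d}$ everywhere, since the initialization reveals all coordinates with probability $2^{-d}$. Therefore
$$\mathsf{KL}\big(q_{\rm easy}\|\Phi(q_{\rm easy})\big)\le-\log(1-\kappa-\delta)+\delta d\log10\lesssim d^{-1/4}.$$
This proves part 1. ∎
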